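# Risk-Sensitive RL at Long Horizons: Monotone Advantages Fail, Extrapolated Advantages Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-seeking objectives are meant to let reinforcement learning (RL) find solutions that a pretrained language model almost never samples. We determine the cost of following such an objective when a response has $H$ steps with fading memory and only its total reward is observed.

We first show that every advantage that increases with a response's own reward becomes risk-neutral when the reward variance is of order $H$. This covers GRPO, max@k estimators, and Risk-Sensitive GRPO (RS-GRPO) at every risk level. Such advantages can need $e^{\Omega(H)}$ rollouts to estimate the risk-sensitive gradient.

We then remove the exponential cost with a non-monotone advantage, a fixed signed combination of RS-GRPO advantages at small risk levels. It reaches per-step accuracy $\varepsilon$ with $H^{O(\log(1/\varepsilon))}$ rollouts, and no estimator has an exponent of smaller order. For independent steps at risk level $\beta$, the optimal exponent among all advantage rules is asymptotic to $\log(1/\varepsilon)/\log\coth(\beta/4)$, and our rule attains it. Under a margin condition, polynomially many rollouts therefore suffice to simulate supervised fine-tuning on an unknown optimal response of probability $e^{-\Theta(H)}$.

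## 1 Introduction

RL often sharpens a language model around solutions that it could already sample (Yue et al., 2025). Jiang et al. (2025) call this the exploration dilemma. They propose to maximize the exponential-utility objective $J_\beta=\beta^{-1}\log\mathbb E e^{\beta r}$, and prove that in a bandit one exact gradient step raises the probability of the best action when $\beta$ is large. Their algorithm, RS-GRPO, estimates this gradient by reweighting a group of sampled responses.

This leaves open whether sampling can deliver the promised exploration. If the reward accumulates over $H$ steps, the exact gradient is typically dominated by responses of probability $e^{-\Theta(H)}$, and no feasible group contains one. We ask: **can a risk-seeking update learn from responses that it never samples, and at what cost?**

It can, but it must sometimes lower a response's advantage when that response's reward rises. The reason is analytic. When the influence of old tokens fades, the risk-sensitive gradient is an analytic function of the risk level, on a neighborhood of $[0,\beta]$ that does not shrink with $H$. We can measure it at risk levels of order $H^{-1/2}$, where reweighting is reliable, and extrapolate to $\beta$. We call the resulting rule **Extrapolated RS-GRPO (XRS-GRPO)**.

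**Our contributions are the following.**

- We show that the risk-sensitive gradient can be estimated from $H^{O(\log(1/\varepsilon))}$ rollouts, whatever the vocabulary size and the number of parameters. We prove a matching lower bound for all estimators. For advantage rules with independent steps, we also find the leading constant in the exponent. (Section 4.)
- We prove that monotone advantages follow the mean-reward gradient at long horizons, so they inherit its local optima. (Section 5.)
- We show that XRS-GRPO simulates supervised learning on the optimal response, which gives global convergence for linear softmax policies. On an explicit task it succeeds in polynomial time, while RS-GRPO with small steps stays trapped for exponential time under every risk schedule. (Section 5.)

## 2 Related Work

**RL Exploration.** Tang et al. (2025) and Walder and Karkhanis (2025) design advantages for max@k. Li et al. (2026) estimate best-of-$k$ gradients from fewer than $k$ rollouts by extrapolating a Gaussian model of the reward tail. Theirs is the closest use of extrapolation that we know. We assume no parametric form for the tail.

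Huang et al. (2026) give policy optimization methods whose cost is polynomial in the inverse base probability of an optimal response. That quantity is $e^{\Theta(H)}$ here. Mousavi-Hosseini and Erdogdu (2026) prove an exponential barrier for all-or-nothing outcome rewards and overcome it with process rewards. Our feedback lies between these two: one graded number per response. Efroni et al. (2021) and Jia et al. (2025) learn from such totals by fitting step rewards within a class of bounded complexity. We fit no reward model and assume no such class.

**Table 1: Worst-case rollouts needed to estimate $\nabla J_\beta$ within $\varepsilon H$, for small fixed $\varepsilon$ and large $H$.**

| Estimator | Rollouts |
|---|---|
| GRPO, max@k, RS-GRPO, or any monotone advantage | at least $e^{\Omega(H)}$ |
| XRS-GRPO | at most $H^{O(\log(1/\varepsilon))}$ |
| Any estimator based on independent rollouts | at least $H^{\Omega(\log(1/\varepsilon))}$ |

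**Risk-Sensitive RL.** The objective goes back to Howard and Matheson (1972). In general MDPs, learning with it has a cost exponential in the horizon (Fei et al., 2020; Essakine and Vernade, 2026). Those bounds do not conflict with ours, since we assume fading memory and measure error per step. Hernandez et al. (2026) show that the softmax group advantage gives the exponential-utility gradient in the large-group limit. Reweighting generally approaches such limits at a sample size exponential in a KL divergence (Chatterjee and Diaconis, 2018). To our knowledge, no subexponential bound was known in our setting.

**Techniques.** Extrapolating a log-partition function through a zero-free region is the method of Barvinok (2016). Truncated cumulant expansions are classical in free-energy estimation (Hummer, 2001), and Demanet and Townsend (2019) analyze noisy analytic extrapolation. Our zero-free lemma adapts the transfer-operator arguments of Doeblin and Fortet (1937) and Ruelle (1978). One lower bound uses a Chebyshev construction like that of Diakonikolas et al. (2016). The loss of risk sensitivity has precedents in population genetics (Kimura and Crow, 1978) and in the theory of background risk (Mu et al., 2024).

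## 3 Background

We fix a prompt and omit it from the notation. A response is $y=(y^1,\dots,y^H)$. Each step lies in a finite alphabet and may be a token or a whole sub-answer. The policy is autoregressive, positive, and differentiable in $\theta$. Its score and the reward decompose as
$$S(y)=\nabla\log\pi_\theta(y)=\sum_{h=1}^H s_h(y^{\le h}),\qquad r(y)=\sum_{h=1}^H r_h(y^{\le h}),$$
where $s_h=\nabla\log\pi_\theta(y^h\mid y^{<h})$. We assume $\|s_h\|\le1$ in the Euclidean norm and $r_h\in[0,1]$. The learner observes only the total $r(y)$.

**Fading memory.** For a function $f$ on prefixes of a given length, let $\operatorname{var}_j f$ be the largest value of $\|f(x)-f(x')\|$ over prefixes that agree in their last $j$ steps. Fix $B\ge0$ and $\gamma\in(0,1)$. A policy, a parameter $\theta$ and a reward form a *$(B,\gamma)$-instance* if
$$\operatorname{var}_j f\le B\gamma^j\quad\text{for all } j\ge1,\ h\le H,\ f\in\{\log\pi_\theta(y^h\mid y^{<h}),\ s_h,\ r_h\}.$$
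For example, this holds for a network with bounded logits and a bounded context window, if each step reward also reads a bounded window. We call the case $B=0$ *independent steps*. Parameters may be shared across steps in any way.

**Advantage rules.** Given independent rollouts $y_1,\dots,y_N\sim\pi_\theta$, an *advantage rule* returns
$$\hat g=\frac1N\sum_{i=1}^N A_i\,S(y_i),$$
where each $A_i$ is a function of $r(y_1),\dots,r(y_N)$. The rule is *monotone* if $A_i$ is nondecreasing in $r(y_i)$ when the other rewards are fixed. Appendix B checks this for the standard methods.

Constants $c,C>0$ may change from line to line. They depend only on the quantities fixed in each statement, and never on $H$, $N$, the alphabets, or the dimension of $\theta$.

## 4 Extrapolated Risk-Sensitive Reinforcement Learning

**Desiderata.** We want to keep the interface of RS-GRPO, which uses one scalar reward and one scalar advantage per response. We also want the group size to be polynomial in $H$.

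**Objective.** For $\beta>0$ let $J_\beta=\beta^{-1}\log\mathbb E e^{\beta r}$, and let $J_0=\mathbb E r$. Differentiation gives
$$\nabla J_\beta=\frac{G(\beta)}{\beta},\qquad G(z)=\frac{\mathbb E[Se^{zr}]}{\mathbb E[e^{zr}]},\qquad G(0)=0.$$
We do not divide the reward by $H$, so $\beta$ is the risk level applied to each step. Since $\|\nabla J_\beta\|\le H/\beta$, the natural error scale is $H$. We call an estimator *$\varepsilon$-accurate* if
$$\mathbb E\|\hat g-\nabla J_\beta\|^2\le\varepsilon^2H^2.$$

### 4.1 Policy Gradient by Extrapolation

The RS-GRPO advantage of Jiang et al. (2025) at risk level $b>0$ is
$$\hat A_b(y_i)=\frac1b\left(\frac{e^{br(y_i)}}{\frac1N\sum_k e^{br(y_k)}}-1\right).$$
Choose a width $\omega>0$ and an integer degree $1\le d\le H$. For $j=0,\dots,d$ set
$$\beta_j=\omega\operatorname{artanh}\!\left(\frac{j\tanh(\beta/\omega)}{\sqrt{dH}}\right),\qquad L_j=\prod_{\substack{0\le k\le d\\k\ne j}}\frac{\sqrt{dH}-k}{j-k}.$$
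XRS-GRPO uses the advantage
$$A_i=\frac1\beta\sum_{j=1}^d L_j\,\beta_j\,\hat A_{\beta_j}(y_i).\tag{1}$$
This is Lagrange extrapolation of $G$ in the variable $\tanh(z/\omega)$. All proofs are in Appendix C.

**Theorem 1.** *Fix $\beta,B,\gamma$. There are $\omega>0$ and $q<1$ such that, on every $(B,\gamma)$-instance and for all $1\le d\le H$ and $N\ge1$, rule (1) satisfies*
$$\frac1H\Big(\mathbb E\|\hat g-\nabla J_\beta\|^2\Big)^{1/2}\le Cd\,q^d+\frac{(CH/d)^{d/2}}{\sqrt N}.$$
*For independent steps one can take $\omega=4$ and $q=\tanh(\beta/4)$.*

**Implementation.** The rule evaluates $d$ softmaxes on the same group of rewards. Its advantages sum to zero and are unchanged when a constant is added to all rewards. It does not need to know where the steps of a response begin and end.

### 4.2 Optimality of the Extrapolated Advantage

By an *estimator* we mean any possibly randomized function of $N$ independent rollouts and their total rewards. It may read the responses and know the policy completely. Learned critics and reward models are therefore included.

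**Theorem 2.** *Fix $\beta>0$, and put*
$$\ell=\frac{\log(1/\varepsilon)}{\log\coth(\beta/4)}.$$

*(a) (All estimators.) Fix $B>0$ and $\gamma$. Let $N_{\rm all}$ be the least $N$ for which some estimator is $\varepsilon$-accurate on all $(B,\gamma)$-instances of horizon $H$. For small $\varepsilon$ and $H\ge C\ell$,*
$$(H/\ell)^{c\ell}\le N_{\rm all}\le(H/\ell)^{C\ell}.$$

*(b) (Advantage rules.) Let $N_{\rm adv}$ be the least $N$ for which some advantage rule is $\varepsilon$-accurate on all instances with $H$ independent steps. As $\varepsilon\to0$ and $H/\ell\to\infty$,*
$$N_{\rm adv}=(H/\ell)^{(1+o(1))\ell}.$$

*(c) (Monotone rules.) For all large $H$ there is an instance with independent steps on which every monotone rule that is $\varepsilon$-accurate for some $\varepsilon\le c$ has $N\ge e^{cH}$.*

*XRS-GRPO attains the upper bounds in (a) and (b).*

The lower bounds in (b) and (c) hold even for rules tailored to the instance. Part (a) also shows that constant absolute error, $\varepsilon=1/H$, costs $H^{\Theta(\log H)}$ rollouts.

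## 5 Why Extrapolation Is Better

### 5.1 A Long-Horizon Example

Jiang et al. (2025) illustrate the dilemma with a bandit whose initial policy is peaked at an arm of reward $0.6$, away from an arm of reward $1$. We repeat a small bandit of this kind $H$ times independently and reveal only the total reward. Each step uses the policy $\pi_\theta(a)\propto\pi_0(a)e^{\theta\phi(a)}$, with one shared parameter that starts at $\theta=0$.

| Action $a$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Feature $\phi(a)$ | $-1/2$ | $-1/6$ | $1/6$ | $1/2$ |
| Unnormalized $\pi_0(a)$ | $1$ | $8$ | $1$ | $0.01$ |
| Reward | $0$ | $0.6$ | $0$ | $1$ |

The optimal response has base probability $1001^{-H}$. For a training run, let $V=\mathbb E\sum_t(\theta_{t+1}-\theta_t)^2$. Small $V$ excludes crossing the valley by a random walk or by one large jump.

**Theorem 3.** *In this example the following hold for all large $H$.*

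*(a) The best of $k$ base-model samples has reward at least $H/2$ with probability at most $ke^{-cH}$.*

*(b) Run RS-GRPO for at most $e^{cH}$ updates, with adaptively chosen risk levels $b_t>0$, group sizes $2\le N_t\le e^{cH}$ and learning rates in $(0,H^{-4}]$. With probability at least $1-e^{-cH}$, every iterate has $J_0<0.49H$.*

*(c) Run any adaptively chosen monotone rules for at most $e^{cH}$ updates $\theta\leftarrow\theta+\hat g$, with $|A_i|\le e^{cH}$. With probability at least $1-V-e^{-cH}$, every iterate has $J_0<0.49H$.*

*(d) For each fixed $\varepsilon>0$ and all $H$ large in terms of $\varepsilon$, projected XRS-GRPO with learning rate $H^{-4}$ outputs a policy with $\mathbb EJ_0\ge(1-\varepsilon)H$. It uses polynomially many rollouts and has $V=O(H^{-3})$.*

Jiang et al. leave the design of a dynamic risk schedule as an open problem. By (b), no schedule helps on this task when the steps are small.

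### 5.2 Theoretical Perspective

The example reflects two general facts. The first is that the shape of a monotone advantage affects little more than the effective learning rate. Write $\bar A^2=\mathbb E\big[\frac1N\sum_iA_i^2\big]$.

**Theorem 4.** *Fix $B,\gamma$ and $\sigma_0,\eta>0$. For all large $H$, every $(B,\gamma)$-instance with $\operatorname{Var}r\ge\sigma_0^2H$, and every monotone rule of any group size, there is $\lambda\ge0$ with*
$$\|\mathbb E\hat g-\lambda\nabla J_0\|\le\eta\lambda H+e^{-cH}\bar A.$$
*For RS-GRPO with any risk level $b>0$ and $2\le N\le e^{cH}$, the last term can be dropped, and $\lambda\ge\frac1{2e}\min\{1,\frac1{bH}\}$.*

The second fact is that the exact risk-seeking gradient approximates the supervised gradient on the best response. Suppose a response $y^*$ satisfies
$$\pi_\theta(y^*)\ge e^{-\kappa H},\qquad r(y)\le r(y^*)-\Delta\operatorname{dist}(y,y^*)\quad\text{for all }y,\tag{2}$$
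where $\operatorname{dist}$ is Hamming distance. This condition permits deceptive rewards: the example satisfies it with $\Delta=0.4$.

**Theorem 5.** *Fix $B,\gamma$ and $\kappa,\Delta,\varepsilon>0$.*

*(a) There are $\beta,\omega,d$ such that, on every $(B,\gamma)$-instance satisfying (2) with $H\ge d$, XRS-GRPO with $N\ge CH^d$ satisfies*
$$\mathbb E\|\beta\hat g-\nabla\log\pi_\theta(y^*)\|^2\le\varepsilon^2H^2.$$

*(b) Fix also $R>0$. Let prompts $x$ be drawn from any distribution, and let*
$$\pi_\theta(a\mid x,y^{<h})\propto\pi_0(a\mid x,y^{<h})\,e^{\langle\theta,\phi(x,y^{<h},a)\rangle},\qquad\|\phi\|\le\tfrac12.$$
*Suppose each prompt gives a $(B,\gamma)$-instance for all $\|\theta\|\le R$, and satisfies (2) at $\theta=0$ with some $y_x^*$. Put $\mathcal L(\theta)=\frac1H\mathbb E_x\log\pi_\theta(y^*_x\mid x)$.*

*Starting from $0$, draw a fresh prompt at each update, add $\alpha\beta\hat g/H$ to $\theta$, and project onto the ball of radius $R$. There are $\beta,\omega,d$ such that, if $H\ge d$, $N\ge CH^d$ and $0<\alpha\le\varepsilon/8$, the average $\bar\theta$ of the first $T\ge2R^2/(\alpha\varepsilon)$ iterates satisfies*
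$$\mathbb E\mathcal L(\bar\theta)\ge\max_{\|\theta\|\le R}\mathcal L(\theta)-\varepsilon.$$

The learner is never given $y^*_x$. Even so, it matches the per-step likelihood that supervised training on these responses would reach, up to $\varepsilon$.

## 6 Conclusion

On long tasks with graded rewards and fading memory, a risk-seeking objective can lead RL to responses that the base model would need exponentially many samples to produce. Monotone advantages lose this ability while the reward variance is of order $H$. A signed combination of RS-GRPO advantages restores it at polynomial cost, with an exponent of optimal order.

## Appendix A. Limitations

We report no experiments. The exponent $d$ can be large, especially for large $\beta$ or long memory, so the polynomial bounds do not imply practical group sizes.

Fading memory excludes a single all-or-nothing check of the whole response. Theorem 4 does not cover nearly deterministic policies whose reward variance is $o(H)$. The lower bounds concern independent rollouts and exclude samplers that edit or branch from earlier responses. The leading constant in Theorem 2(b) is established only for advantage rules with independent steps.

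## Appendix B. Details About Other Advantage Rules

Fix all rewards except $r(y_i)$. Let the other $N-1$ rewards have empirical mean $m$ and empirical variance $v$, and put $x=r(y_i)-m$.

- The mean-centered advantage is $(N-1)x/N$.
- The standardized GRPO advantage (Shao et al., 2024) is $\sqrt{N-1}\,x/\sqrt{Nv+x^2}$, with $0/0=0$.
- The RS-GRPO advantage is an increasing affine function of a logistic function of $bx$.
- The leave-one-out max@k advantages of Tang et al. (2025) and Walder and Karkhanis (2025) are nonnegative combinations of terms $(r(y_i)-\max_{j\in I}r(y_j))^+$ with $i\notin I$.

Each is nondecreasing in $x$.

## Appendix C. Missing Proofs

### C.1 A Zero-Free Region

**Lemma 6.** *Fix $B,\gamma$ and $b\ge0$. There is $\delta>0$ such that, for every $(B,\gamma)$-instance and every real unit vector $v$, the function $\mathbb Ee^{zr+w\langle v,S\rangle}$ has an analytic logarithm $K(z,w)$ on*
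$$U_\delta=\{(z,w)\in\mathbb C^2:\operatorname{dist}(z,[-b,b])<\delta,\ |w|<\delta\},$$
*with $K(0,0)=0$ and $|K|\le CH$.*

*Proof.* For a complex function $g$ on prefixes of a given length, put
$$\operatorname{osc}g=\operatorname{var}_0g,\qquad\operatorname{Lip}g=\max_{j\ge0}\gamma^{-j}\operatorname{var}_jg,\qquad\|g\|_*=\sup|g|+\operatorname{Lip}g.$$
The norm $\|\cdot\|_*$ is submultiplicative.

*Step 1: conditional expectations contract.* Fix $t\in[-b,b]$, and let $\mathbb E_t$ denote expectation under the law proportional to $\pi_\theta e^{tr}$. Take two prefixes of equal length that agree in their last $j\ge0$ steps. The log-weights that they give to any common continuation differ by at most $(1+b)B\gamma^j/(1-\gamma)$.

Put $\Gamma=1+2(1+b)B/(1-\gamma)$. The two conditional laws of the continuation then have likelihood ratio at least $e^{-\Gamma\gamma^j}$. Their total variation distance is therefore at most $1-e^{-\Gamma\gamma^j}$.

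For $g$ on prefixes of length $h+n$, let $Pg=\mathbb E_t[g\mid y^{\le h}]$. Coupling the continuations gives
$$\operatorname{var}_jPg\le\operatorname{var}_{j+n}g+(1-e^{-\Gamma\gamma^j})\operatorname{osc}g.$$
With $\nu=e^{-\Gamma}/2$, it follows that
$$\operatorname{osc}Pg\le\gamma^n\operatorname{Lip}g+(1-2\nu)\operatorname{osc}g,\qquad\operatorname{Lip}Pg\le\gamma^n\operatorname{Lip}g+\Gamma\operatorname{osc}g.$$
Define the seminorm $[g]=\operatorname{osc}g+(\nu/\Gamma)\operatorname{Lip}g$. For a sufficiently large constant $n$ we obtain
$$[Pg]\le(1-\nu)[g],\qquad\|Pg\|_*\le C\|g\|_*.$$

*Step 2: small complex perturbations create no zeros.* Append dummy steps so that $n$ divides the length, and cut the response into blocks of $n$ steps. Let $|z-t|,|w|\le2\delta\le1$. Let $F_k$ be the sum of $(z-t)r_h+w\langle v,s_h\rangle$ over block $k$, viewed as a function of the prefix ending with that block. Since $n$ is constant, $\|F_k\|_*\le C\delta$, and hence $\|e^{F_k}-1\|_*\le C\delta$.

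Start from $g=1$ at the last block and set $g_{k-1}=P(e^{F_k}g_k)$. The recursion ends with
$$g_0=\mathbb Ee^{zr+w\langle v,S\rangle}/\mathbb Ee^{tr}.$$
Call a function *good* if it is a nonzero multiple of some $\tilde g$ that takes the value $1$ somewhere and has $[\tilde g]\le\nu/4$. Such a $\tilde g$ satisfies $|\tilde g-1|\le\nu/4$ and $\|\tilde g\|_*\le C$. Writing $P(e^{F_k}\tilde g)=P\tilde g+P((e^{F_k}-1)\tilde g)$ gives
$$\min|P(e^{F_k}\tilde g)|\ge1-\nu/4-C\delta,\qquad[P(e^{F_k}\tilde g)]\le(1-\nu)\nu/4+C\delta.$$
For small $\delta$, the first bound is positive and the second is at most $\nu/4$ times the first. Dividing $P(e^{F_k}\tilde g)$ by any of its values shows that it is good. By induction $g_0$ is good, so it is nonzero.

*Step 3: the bound.* The set $U_{2\delta}$ is convex and contains no zeros, so $K$ exists on it. Given $(z,w)\in U_\delta$, let $t$ be the point of $[-b,b]$ nearest to $z$. On $|\zeta|\le2$, the function
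$$\zeta\mapsto K(t+\zeta(z-t),\zeta w)-K(t,0)$$
vanishes at $0$. Its real part is at most $4\delta H$, because $|r|\le H$ and $\|S\|\le H$. The Borel–Carathéodory inequality bounds its modulus at $\zeta=1$ by $8\delta H$. Finally, $|K(t,0)|\le bH$. ∎

Write $K(z)=K(z,0)$. Since $\langle v,G(z)\rangle=\partial_wK(z,0)$, Cauchy's estimates give
$$|\langle v,G(z)\rangle|\le CH\ \text{ if }\operatorname{dist}(z,[-b,b])<\delta,\qquad K''\le CH\ \text{ on }[-b,b].\tag{3}$$

### C.2 Proof of Theorem 1

Apply Lemma 6 on the interval $[-2\beta,2\beta]$. Put $\rho=\tanh(\beta/\omega)$ and $\zeta_j=j\rho/\sqrt{dH}\in[0,\rho]$. The $L_j$ are the Lagrange weights at the point $\rho$ for the nodes $\zeta_0,\dots,\zeta_d$.

Let $\hat G(b)=\frac bN\sum_i\hat A_b(y_i)S(y_i)$. Since $G(0)=0$,
$$\beta\hat g-G(\beta)=\Big(\sum_{j=0}^dL_jG(\beta_j)-G(\beta)\Big)+\sum_{j=1}^dL_j\big(\hat G(\beta_j)-G(\beta_j)\big).$$

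*Extrapolation error.* For a real unit vector $v$, let $f(\zeta)=\langle v,G(\omega\operatorname{artanh}\zeta)\rangle$. Suppose $f$ is analytic on $|\zeta|\le\bar\rho$, where $\rho<\bar\rho<1$. Hermite's remainder formula reads
$$f(\rho)-\sum_jL_jf(\zeta_j)=\frac1{2\pi i}\oint_{|\zeta|=\bar\rho}\frac{f(\zeta)}{\zeta-\rho}\prod_{j=0}^d\frac{\rho-\zeta_j}{\zeta-\zeta_j}\,d\zeta.$$
Each factor of the product has modulus at most $(\rho-\zeta_j)/(\bar\rho-\zeta_j)\le\rho/\bar\rho$. Therefore
$$\Big|f(\rho)-\sum_jL_jf(\zeta_j)\Big|\le\frac{(\rho/\bar\rho)^d}{\bar\rho-\rho}\max_{|\zeta|=\bar\rho}|f|.\tag{4}$$

In general, take $\omega=\delta$ and $\bar\rho=\tanh(2\beta/\omega)$. For $|\zeta|\le\bar\rho$, the point $z=\omega\operatorname{artanh}\zeta$ has $|\operatorname{Re}z|\le2\beta$ and $|\operatorname{Im}z|<\pi\omega/4<\delta$. By (3), the right side of (4) is at most $CHq^d$ with $q=\rho/\bar\rho$.

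For independent steps take $\omega=4$, so that $|\operatorname{Im}z|<\pi$ on the open unit disc. Here
$$G(z)=\sum_h\frac{\mathbb E[s_he^{zr_h}]}{\mathbb E[e^{zr_h}]}.$$
Because $r_h\in[0,1]$, rotating by $e^{-i\operatorname{Im}z/2}$ and taking real parts gives
$$|\mathbb Ee^{zr_h}|\ge\cos(\operatorname{Im}z/2)\,\mathbb Ee^{r_h\operatorname{Re}z}.$$
From $e^{z/2}=(1+\zeta)/(1-\zeta)$ we get
$$\cos(\operatorname{Im}z/2)=\frac{1-|\zeta|^2}{|1-\zeta^2|}\ge1-|\zeta|.$$
Thus $f$ is analytic on the disc and $|f(\zeta)|\le H/(1-|\zeta|)$. Choose $\bar\rho=1-(1-\rho)/(d+2)$. Then $\bar\rho^{-d}\le e$ and $\bar\rho-\rho\ge(1-\rho)/2$, so (4) is at most $CHd\rho^d$.

Both bounds are uniform in $v$, so they bound the norm of the extrapolation error.

*Sampling error.* We use the usual argument for self-normalized importance sampling (see Agapiou et al., 2017). Fix $b\in(0,\beta]$. Let $W_i=e^{br(y_i)-K(b)}$, let $\bar W$ be their average, and let $\hat m=\sum_iW_iS(y_i)/\sum_iW_i$. Then
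$$\hat G(b)-G(b)=\frac1N\sum_iW_i\big(S(y_i)-G(b)\big)+(1-\bar W)\big(\hat m-G(b)\big)-\frac1N\sum_iS(y_i).$$
Both sums have independent centered terms, and $\mathbb E\bar W=1$. The vectors $S$, $G(b)$ and $\hat m$ have norm at most $H$. Hence the root mean square error is at most $5H\sqrt{\mathbb EW_1^2/N}$. By (3),
$$\mathbb EW_1^2=e^{K(2b)-2K(b)}\le e^{Cb^2H}.$$
Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\beta_j\le\beta\sqrt{d/H}$. Each $\hat G(\beta_j)$ therefore has root mean square error at most $5He^{Cd}/\sqrt N$. Also
$$\sum_j|L_j|\le\sum_{j=0}^d\frac{(dH)^{d/2}}{j!\,(d-j)!}=\frac{(2\sqrt{dH})^d}{d!}\le\big(2e\sqrt{H/d}\big)^d.$$
The triangle inequality in $L^2$ completes the proof. ∎

### C.3 Proof of Theorem 4

Let $X=r-\mathbb Er$ and $\sigma^2=\mathbb EX^2$. By assumption and (3), $\sigma_0^2H\le\sigma^2\le CH$. Fix a real unit vector $v$. The step scores are martingale differences, so $\mathbb E\langle v,S\rangle^2\le H$. Put
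$$u=\frac{\mathbb E[\langle v,S\rangle X]}{\sigma^2}=\frac{\langle v,\nabla J_0\rangle}{\sigma^2},\qquad Y=\langle v,S\rangle-uX.$$
Then $|u|\le1/\sigma_0$, $\mathbb EY=\mathbb E[XY]=0$, $\mathbb EY^2\le H$ and $|Y|\le CH$.

By Lemma 6, the function
$$\Phi(z,w)=\log\mathbb Ee^{zX+wY}=K(z-uw,w)-(z-uw)\mathbb Er$$
is analytic and $O(H)$ on a fixed polydisc. Cauchy's estimates give a constant $\delta_1>0$ such that, for real $|z|,|w|\le\delta_1$,
$$\Big|\Phi(z,w)-\tfrac12\sigma^2z^2-\tfrac12w^2\mathbb EY^2\Big|\le CH(|z|^3+|w|^3),\qquad\tfrac12\sigma^2\le\partial_z^2\Phi(z,0)\le2\sigma^2.\tag{5}$$

A nondecreasing function is a constant plus a nonnegative combination of thresholds, so we treat thresholds first.

**Lemma 7.** *For every $\eta_1>0$ there is $c_1>0$ such that, for all large $H$ and all $|x|\le c_1H$,*
$$\big|\mathbb E[Y\mathbf 1\{X\ge x\}]\big|\le\eta_1\,\mathbb E[X\mathbf 1\{X\ge x\}].$$

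*Proof.* We will choose a constant $M\ge3$, and we take $c_1\le\sigma_0^2\delta_1/4$.

*Case $M\sigma\le x\le c_1H$.* Let $E$ be either $\{X\ge x\}$ or $\{X>x\}$. Put $z=x/\sigma^2$ and $\bar x=x/\sigma$. Then $4z\le\delta_1$ and $Hz^3\le Cc_1\bar x^2$.

By (5) there is $z'\in(0,4z]$ with $\partial_z\Phi(z',0)=x+3\sigma$. Under the law tilted by $e^{z'X}$, Chebyshev's inequality gives the event $x<X<x+6\sigma$ probability at least $1/2$. Hence
$$\mathbb P(E)\ge\tfrac12e^{\Phi(z',0)-z'(x+6\sigma)}\ge\exp\!\big(-\tfrac12\bar x^2-C(c_1+1/M)\bar x^2\big).$$
Here we used $\frac12\sigma^2z'^2-z'x\ge-\frac12\bar x^2$ and $6\sigma z'\le24\bar x$.

For $\tau\in(0,1]$ and $w=\pm\tau z$, (5) also gives
$$\mathbb E[e^{wY}\mathbf 1_E]\le e^{\Phi(z,w)-zx}\le\exp\!\big(-\tfrac12\bar x^2+C(\tau^2+c_1)\bar x^2\big).$$
Divide by $\mathbb P(E)$ and apply Jensen's inequality with both signs of $w$. Since $\bar x^2=zx$,
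$$|\mathbb E[Y\mid E]|\le C\Big(\tau+\frac{c_1+1/M}{\tau}\Big)x.$$
Choose $\tau$ small, and then $c_1$ small and $M$ large. The right side is then at most $\eta_1x\le\eta_1\mathbb E[X\mid E]$.

*Case $-c_1H\le x\le-M\sigma$.* Apply the first case to $-X$ and the event $\{X<x\}$. Pass to the complement using $\mathbb EX=\mathbb EY=0$.

*Case $|x|\le M\sigma$.* Suppose the claim fails along a sequence of instances, directions and thresholds with $H\to\infty$. Pass to a subsequence on which $x/\sigma\to x_\infty$ and $\mathbb EY^2/H$ converges.

By (5), the pair $(X/\sigma,Y/\sqrt H)$ converges in law to independent centered Gaussians, the first of variance $1$. Bounded second moments give uniform integrability. Thus
$$\frac{\mathbb E[Y\mathbf 1\{X\ge x\}]}{\sqrt H}\to0,\qquad\frac{\mathbb E[X\mathbf 1\{X\ge x\}]}{\sigma}\to\frac{e^{-x_\infty^2/2}}{\sqrt{2\pi}}>0.$$
Since $\sigma\ge\sigma_0\sqrt H$, this is a contradiction. ∎

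*Proof of Theorem 4.* On the finite support $x_0<x_1<\cdots$ of $X$, define
$$a(x)=\frac1N\sum_i\mathbb E[A_i\mid r(y_i)-\mathbb Er=x].$$
The rollouts are independent, so $a$ is nondecreasing and $\mathbb E\hat g=\mathbb E[a(X)S]$. Jensen's inequality gives $\mathbb Ea(X)^2\le\bar A^2$. Set $\lambda=\mathbb E[a(X)X]/\sigma^2$, which is nonnegative and does not depend on $v$. Then
$$\langle v,\mathbb E\hat g-\lambda\nabla J_0\rangle=\mathbb E[a(X)Y].$$

Write $a(X)=a(x_0)+\sum_{k\ge1}a_k\mathbf 1\{X\ge x_k\}$ with $a_k\ge0$. Every $\mathbb E[X\mathbf 1\{X\ge x_k\}]$ is nonnegative. By Lemma 7, the terms with $|x_k|\le c_1H$ therefore contribute at most $\eta_1\lambda\sigma^2$ in absolute value. For small $\eta_1$ this is at most $\eta\lambda H/2$.

Up to an additive constant, the remaining terms sum to
$$a_{\rm tail}=\sum_{x_k>c_1H}a_k\mathbf 1\{X\ge x_k\}-\sum_{x_k<-c_1H}a_k\mathbf 1\{X<x_k\}.$$
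Let $m$ be a median of $X$ in its support. For large $H$ we have $|m|\le\sqrt2\sigma\le c_1H$, so
$$|a_{\rm tail}|\le|a(X)-a(m)|\,\mathbf 1\{|X|>c_1H\}.$$
By monotonicity, $|a(X)|\ge|a(m)|$ with probability at least $1/2$. Hence $|a(m)|\le\sqrt2\bar A$. Chernoff's bound and (5) give $\mathbb P(|X|>c_1H)\le2e^{-c'H}$. By Cauchy–Schwarz,
$$|\mathbb E[a_{\rm tail}Y]|\le CH\bar Ae^{-c'H/2}\le e^{-cH}\bar A.$$
Taking the supremum over $v$ proves the first claim, with $\eta/2$ in place of $\eta$.

Now consider RS-GRPO. Let $\hat\sigma_z^2$ be the variance of the group's rewards under weights proportional to $e^{zr(y_i)}$. It is the derivative in $z$ of their weighted mean. The advantages sum to zero, so
$$\lambda\sigma^2=\mathbb E\Big[\frac1N\sum_i\hat A_b(y_i)r(y_i)\Big]=\frac1b\,\mathbb E\int_0^b\hat\sigma_z^2\,dz.$$
For $z\le1/H$ every weight is at least $1/(eN)$, so $\hat\sigma_z^2\ge\hat\sigma_0^2/e$. Also $\mathbb E\hat\sigma_0^2=(1-1/N)\sigma^2\ge\sigma^2/2$. This gives $\lambda\ge\frac1{2e}\min\{1,\frac1{bH}\}$.

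We always have $\bar A\le\sqrt N/b$, and $|\hat A_b|\le2H$ when $b\le1/H$. Hence $\bar A\le4eH\sqrt N\lambda$ for every $b$. If $N\le e^{cH}$ and $H$ is large, then $e^{-cH}\bar A\le\eta\lambda H/2$. ∎

### C.4 Proof of Theorem 2

In this subsection $\rho=\tanh(\beta/4)$, so $\rho^\ell=\varepsilon$.

**Upper bounds.** In Theorem 1 choose the least $d$ with $Cdq^d\le\varepsilon/2$, and take $N=\lceil4\varepsilon^{-2}(CH/d)^d\rceil$. In general $d=\Theta(\ell)$. For independent steps $d=\ell+O(\log\ell)$. In both cases $\log N=d\log(H/d)+O(d)$, which gives the upper bounds in (a) and (b).

**Lower bound in (a).** Take $2\le D\le H/2$ and $n=\lfloor H/D\rfloor-1$, so that $n\ge H/(3D)$.

*The instance.* Step $h$ is a pair $(\xi_h,m_h)\in\{\pm1\}\times\{1,\dots,M\}$, where $M$ is even. All coordinates are independent. The symbol $m_h$ is uniform, and $\xi_h$ has probability proportional to $e^{\theta\xi_h/2}$. We work at $\theta=0$, where $s_h=\xi_h/2$.

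The reward hides a sign $\varsigma\in\{\pm1\}$ and balanced maps $f_h:\{1,\dots,M\}\to\{0,1\}$. Put $X_h=f_h(m_h)$. Cut the first $nD$ steps into $n$ blocks, and let $\chi_k$ be the product of $2X_h-1$ over block $k$.

Each step earns $X_h/2$. The last step $h$ of block $k$ also earns
$$a(1+\varsigma\xi_h\chi_k)/2,\qquad a=\min\{B,1\}\gamma^D/2.$$
This bonus lies in $[0,a]$ and reads only the last $D$ steps. We therefore have a $(B,\gamma)$-instance.

*The gradient.* Tilting the bits by $e^{\beta X_h/2}$ gives $\chi_k$ mean $\rho^D$. The bonus contributes a further weight proportional to $1+\varsigma\xi_h\chi_k\tanh(\beta a/2)$. The blocks are independent, so
$$\nabla J_\beta=\varsigma g,\qquad g=\frac n{2\beta}\tanh(\beta a/2)\rho^D\ge\frac{c(\gamma\rho)^D}{D}H.$$
Choose the largest $D$ for which the last expression exceeds $3\varepsilon H$. Then $D=\Theta(\ell)$. By Markov's inequality, the sign of an $\varepsilon$-accurate estimator identifies $\varsigma$ with error probability below $1/9$.

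*Indistinguishability.* Draw the balanced maps $f_h$ independently and uniformly. For fixed $N$ and $H$, let $M\to\infty$. The data then become arbitrarily close in total variation to an experiment in which each rollout has fresh fair bits, independent of its symbols.

In that experiment, reveal for each rollout the vector
$$O=(Z,\varsigma\chi_1,\dots,\varsigma\chi_n),\qquad Z=\sum_{h\le H}X_h.$$
The vector $O$ is independent of the response, and together they determine the reward. Let $P_\varsigma$ be the law of $O$. Let $Q$ be the law with the same $Z$ and with independent uniform signs.

For $I\subseteq\{1,\dots,n\}$, let $\chi_I=\prod_{k\in I}\chi_k$. By exchangeability, $\mathbb E[\chi_I\mid Z]$ is the average of all $\binom H{D|I|}$ parity functions of degree $D|I|$. These are orthonormal. Expanding $dP_\varsigma/dQ$ in the revealed signs gives
$$\chi^2(P_\varsigma\|Q)=\sum_{I\neq\emptyset}\mathbb E\big[\mathbb E[\chi_I\mid Z]^2\big]=\sum_{k=1}^n\frac{\binom nk}{\binom H{kD}}\le(n+1)^{2-D}.$$
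The last step uses $\binom H{kD}\ge\binom{n+1}k^D\ge\binom nk(n+1)^{D-1}$ for $1\le k\le n$.

If $N\le(n+1)^{D-2}/5$, each $P_\varsigma^{\otimes N}$ is within $\frac12\sqrt{e^{1/5}-1}<\frac14$ of $Q^{\otimes N}$ in total variation. For large $M$, the two actual data laws are then within $3/4$ of each other. Error probabilities below $1/9$ would require distance above $7/9$. Hence
$$N>\lfloor H/D\rfloor^{D-2}/5\ge(H/\ell)^{c\ell}.$$

**A variance bound for (b) and (c).** In both constructions, a step consists of a reward bit and an independent sign $\xi_h$ distributed as above. The sign does not affect the reward. The parameter is scalar and we work at $\theta=0$. The logit of each reward bit will have slope at most $1/2$ in absolute value, so $|s_h|\le1$. Leftover steps contain only the sign and earn nothing.

The signs ensure $\operatorname{Var}(S\mid r)\ge H/4$. Conditioning on the group's rewards shows that every advantage rule satisfies
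$$\operatorname{Var}\hat g\ge\frac{H\bar A^2}{4N}.$$
Suppose $\nabla J_\beta\ge2\varepsilon H$ and the rule is $\varepsilon$-accurate. Then $\mathbb E\hat g\ge\varepsilon H\ge\sqrt{\operatorname{Var}\hat g}$. Hence $\bar A>0$ and
$$\mathbb E\hat g\ge\bar A\sqrt{H/(4N)}.\tag{6}$$

**Lower bound in (b).** Take $D\le H$ and $n=\lfloor H/D\rfloor$. For each $j=0,\dots,D-1$, use $n$ bits with success probability
$$p_j=\frac{1-\cos\varphi_j}2,\qquad\varphi_j=\frac{\pi/2+\theta/4+2\pi j}D.$$
At $\theta=0$ we have $|\sin\varphi_j|\ge\sin(\pi/(2D))\ge1/D$. The logit slope $1/(2D\sin\varphi_j)$ is therefore at most $1/2$ in absolute value.

The numbers $\cos\varphi_j$ are the roots of $T_D(\cdot)+\sin(\theta/4)$, where $T_D$ is the Chebyshev polynomial. Consequently $\mathbb E(1+u)^r=\Pi_\theta(u)^n$, where
$$\Pi_\theta(u)=\prod_j(1+p_ju)=2(u/4)^D\big(T_D(1+2/u)+\sin(\theta/4)\big).\tag{7}$$
At $u=e^\beta-1$ we have $1+2/u=(\rho+\rho^{-1})/2$, so $T_D(1+2/u)=(\rho^D+\rho^{-D})/2\le\rho^{-D}$. Thus
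$$\nabla J_\beta\ge\frac{n\rho^D}{4\beta}\ge\frac{\rho^D}{8\beta D}H.$$
Choose the largest $D$ with $\rho^D/(8\beta D)\ge2\varepsilon$. Then $D=\ell-O(\log\ell)$, and (6) applies.

Next we bound the part of the score that the reward reveals. Let $Z_j$ be the centered number of successes among bits of type $j$, and put $v_j=p_j(1-p_j)$. Define
$$W=\frac n2\,4^{-D}\prod_j\frac{Z_j}{nv_j}.$$
For $Z\sim\operatorname{Bin}(n,p)$ we have $\mathbb E[(Z-np)(1+u)^Z]=np(1-p)u(1+pu)^{n-1}$. With (7), this gives for every $u$
$$\mathbb E[W(1+u)^r]=\frac n2(u/4)^D\Pi_0(u)^{n-1}=\partial_\theta\Pi_\theta(u)^n\big|_{\theta=0}=\mathbb E[S(1+u)^r].$$
Comparing coefficients of powers of $1+u$ shows that $\mathbb E[S\mid r]=\mathbb E[W\mid r]$.

At $\theta=0$, the leading coefficient of (7) and its value at $u=-1$ give $\prod_jp_j=\prod_j(1-p_j)=2\cdot4^{-D}$. Therefore
$$\mathbb E\big[\mathbb E[S\mid r]^2\big]\le\mathbb EW^2=\frac{n^2\,16^{-D}}{4n^D\prod_jv_j}=\frac{n^{2-D}}{16}.$$
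Conditioning on the rewards and applying Cauchy–Schwarz gives $\mathbb E\hat g\le\bar A\,n^{1-D/2}/4$. By (6),
$$N\ge4Hn^{D-2}\ge n^{D-1}=(H/\ell)^{(1-o(1))\ell}.$$

**Lower bound in (c).** Let $n=\lfloor H/2\rfloor$ and $\tau\in(0,1)$. Use $n$ bits with success probability $1/4$ and logit slope $(1-\tau)/2$. Use another $n$ bits with success probability $3/4$ and logit slope $-1/2$. Then $\operatorname{Var}r=3n/8$. With $u=e^\beta-1$,
$$\nabla J_0=-\frac{3n\tau}{32},\qquad\nabla J_\beta=\frac{3nu}{32\beta}\Big(\frac{1-\tau}{1+u/4}-\frac1{1+3u/4}\Big).$$
For a small constant $\tau$, we have $\nabla J_0\le-cH$ and $\nabla J_\beta\ge cH$. Theorem 4 with small $\eta$ gives $\mathbb E\hat g\le e^{-cH}\bar A$ for every monotone rule. For small $\varepsilon$, (6) then forces $N\ge He^{2cH}/4$. ∎

### C.5 Proof of Theorem 5

*(a)* Let $\mathbb E_\beta$ denote expectation under the law proportional to $\pi_\theta e^{\beta r}$. Convexity of $K$ and (2) give
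$$\mathbb E_\beta r=K'(\beta)\ge K(\beta)/\beta\ge r(y^*)-\kappa H/\beta.$$
Hence $\mathbb E_\beta\operatorname{dist}(y,y^*)\le\kappa H/(\beta\Delta)$. Changing one step of a response changes $S$ by at most $2+\sum_{j\ge1}B\gamma^j$. Since $G(\beta)=\mathbb E_\beta S$,
$$\|G(\beta)-S(y^*)\|\le\Big(2+\frac B{1-\gamma}\Big)\frac{\kappa H}{\beta\Delta}.$$
Choose $\beta$ to make this at most $\varepsilon H/2$. Then apply Theorem 1 with accuracy $\varepsilon/(2\beta)$.

*(b)* On the ball, each conditional probability is at least $e^{-R}$ times its value under $\pi_0$. So (2) holds there with $\kappa+R$ in place of $\kappa$. Apply (a) with accuracy $\min\{1,\varepsilon/(4R)\}$.

Let $x_t$ be the prompt at update $t$. Put $\mathcal L_t(\theta)=\frac1H\log\pi_\theta(y^*_{x_t}\mid x_t)$ and $u_t=\beta\hat g_t/H$. The function $\mathcal L_t$ is concave and its gradient has norm at most $1$, so $\mathbb E\|u_t\|^2\le4$. For any $\theta^*$ in the ball,
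$$\mathcal L_t(\theta^*)-\mathcal L_t(\theta_t)\le\langle u_t,\theta^*-\theta_t\rangle+2R\|u_t-\nabla\mathcal L_t(\theta_t)\|.$$
Projection does not increase the distance to $\theta^*$, so
$$\langle u_t,\theta^*-\theta_t\rangle\le\frac{\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2}{2\alpha}+\frac\alpha2\|u_t\|^2.$$
Average over $t$ and take expectations. The prompt $x_t$ is independent of $\theta_t$, and $\mathcal L$ is concave. Therefore
$$\mathcal L(\theta^*)-\mathbb E\mathcal L(\bar\theta)\le\frac{R^2}{2\alpha T}+2\alpha+\frac\varepsilon2\le\varepsilon.\qquad∎$$

### C.6 Proof of Theorem 3

Put $x=\theta/3$ and $p=e^{2x}/100$. Then
$$\frac{J_0}H=\frac{4.8+p}{8+2\cosh x+p}.$$
For $|\theta|\le3$ we have $p<0.074$, so $J_0<0.49H$. The derivative of $J_0$ has the sign of
$$p(3.2+2\cosh x-\sinh x)-4.8\sinh x.$$
This is positive for $x\le0$. For $1/2\le x\le1$ it is at most $0.47-2.5<0$. By compactness there is $\mu>0$ with
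$$\operatorname{sign}(\theta)\nabla J_0\le-\mu H\qquad\text{for }3/2\le|\theta|\le3.$$
Also $\operatorname{Var}r\ge\sigma_0^2H$ on $|\theta|\le3$ for a constant $\sigma_0>0$. We apply Theorem 4 with $\eta=\mu/2$ and call its exponent constant $c_0$. For (b) and (c), it suffices to bound the probability of leaving $[-3,3]$.

*(a)* The base mean is below $0.49H$. Apply Hoeffding's inequality and a union bound.

*(b)* Let $\alpha_t$ be the learning rate. The update has size at most
$$\varrho_t=2\alpha_tH\min\{H,1/b_t\}\le2H^{-2}.$$
When $3/2\le\theta_t\le3$, Theorem 4 bounds its conditional mean by
$$-\alpha_t\lambda\mu H/2\le-\mu\varrho_t/(8eH).$$
Set $k=\mu H/(8e)$. Hoeffding's lemma gives
$$\mathbb E\big[e^{k(\theta_{t+1}-\theta_t)}\mid\text{past}\big]\le\exp\Big(-\frac{k\mu\varrho_t}{8eH}+\frac{k^2\varrho_t^2}2\Big)\le1.$$
So $e^{k\theta_t}$ is a supermartingale while $\theta_t\in[3/2,3]$.

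To exceed $3$, the iterates must at some time lie in $[3/2,2]$ and then leave $[3/2,3]$ at its upper end. By optional stopping, this has probability at most $e^{-k}$ for each starting time. The negative side is treated in the same way. A union bound over at most $e^{cH}$ starting times proves (b) for small $c$.

*(c)* Let $\Psi(\theta)=((|\theta|-3/2)^+)^2$. Its derivative is $2$-Lipschitz, so
$$\Psi(\theta+\hat g)\le\Psi(\theta)+\Psi'(\theta)\hat g+\hat g^2.$$
For $|\theta|\le3$, Theorem 4 gives $\Psi'(\theta)\,\mathbb E\hat g\le3e^{(c-c_0)H}$. Stop the process when it leaves $[-3,3]$, at which time $\Psi\ge9/4$. Summing over the updates gives
$$\tfrac94\,\mathbb P(\text{exit})\le V+3e^{(2c-c_0)H}.$$
This proves (c) for $c\le c_0/4$ and large $H$.

*(d)* Here $\mathcal L(\theta)=\log\pi_\theta(4)$, which tends to $0$ as $\theta\to\infty$. Choose $R$ with $\mathcal L(R)\ge-\varepsilon/2$. Apply Theorem 5(b) with accuracy $\varepsilon/2$ and $\alpha=H^{-3}/\beta$. The learning rate is then $\alpha\beta/H=H^{-4}$.

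The run has $T=O(H^3)$ updates, each with $O(H^d)$ rollouts, and $V\le4\alpha^2T=O(H^{-3})$. Finally,
$$\mathbb EJ_0(\bar\theta)\ge H\,\mathbb E\pi_{\bar\theta}(4)\ge H\big(1+\mathbb E\mathcal L(\bar\theta)\big)\ge(1-\varepsilon)H.\qquad∎$$
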